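# The worst-case complexity of the diagonal PRP-type projection method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for monotone equations are usually analysed under the condition that the search direction is bounded by a multiple of the residual. The diagonal Polak–Ribière–Polyak (PRP) projection method of Mohammad relies on a restart test instead. We study this method with a fixed initial trial step and with parameters that ensure sufficient descent. For globally Lipschitz monotone maps with a feasible zero, it reaches residual $\varepsilon$ from a feasible starting point in $O(\varepsilon^{-16/3})$ iterations. The exponent is sharp once the Lipschitz constant exceeds a threshold that depends only on the parameters. We construct smooth problems in $\mathbb R^8$, constrained to a subspace, that need at least a constant times $\varepsilon^{-16/3}/\ln^4(1/\varepsilon)$ iterations. Without constraints, $O(\varepsilon^{-5})$ iterations suffice. If the PRP term is deleted, or one factor is added to the restart test, $O(\varepsilon^{-4})$ iterations suffice.

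## 1. Introduction

We study the number of iterations needed to solve
$$F(x^*)=0,\qquad x^*\in\Omega, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and $\Omega$ is closed and convex.

Solodov and Svaiter [14] treated the case $\Omega=\mathbb R^n$ by projecting onto separating hyperplanes, and Wang, Wang and Xu [15] added constraints. Mohammad [11] combined this scheme with the diagonal scaling of Han, Yu and Guan [6], the modified PRP parameter of Dong et al. [3], and the line search of Li and Li [10]. He proved global convergence of the resulting method, called DPPM, but gave no rate.

Complexity upper bounds are available for other derivative-free methods, for example in [8]. General analyses such as that of Jin, Wang and Deng [7] assume sufficient descent and $\|d_k\|\le C\|F(x_k)\|$; see also [5]. With the line search of [10], these two conditions give $O(\varepsilon^{-4})$ iterations by a standard argument. The conjugate parameter of DPPM, however, is quadratic in the change of the residual. Its restart test gives only $C=O(\varepsilon^{-4})$ in [11], and the standard argument then yields $O(\varepsilon^{-20})$. We know of no better published bound for DPPM, and of no lower bound specific to it.

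Let $\mathcal K(\varepsilon)$ be the largest number of iterations of DPPM over all monotone $L$-Lipschitz maps, all closed convex sets, and all feasible starting points within distance $R$ of a solution. For the method as stated in Section 2, for $L\ge L_0$ and for small $\varepsilon$, we prove
$$c\,\frac{\varepsilon^{-16/3}}{\ln^4(1/\varepsilon)}\le \mathcal K(\varepsilon)\le C\,\varepsilon^{-16/3}.$$
Here $L_0$ depends only on the parameters of the method. We also prove upper bounds with smaller exponents when $\Omega=\mathbb R^n$ and when the PRP term is deleted. Thus, for $L\ge L_0$, the constraint and the PRP term each make the worst case polynomially worse.

Our upper bound quantifies an idea of Gilbert and Nocedal [4]: short steps make a PRP parameter small. For the lower bound we prescribe the iterates and then interpolate, as Powell [12] and Cartis, Gould and Toint [1] did in minimization. The interpolation step is the known one for cocoercive maps [13]. For smooth strongly convex minimization, Das Gupta et al. [2] gave computer-assisted evidence that PRP does not improve on gradient descent in the worst case.

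Section 2 states the method, Section 3 proves the upper bounds, Section 4 constructs the example, and Section 5 concludes. Norms are Euclidean and $a_+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants may depend on the parameters of the method and, in Section 3, on $L$ and $R$.

## 2. The diagonal PRP-type projection method

Fix parameters
$$\bar\alpha,\mu,\epsilon_0>0,\qquad \rho,\sigma,\theta\in(0,1),\qquad 0<\ell\le1\le u,\qquad t>u/4 .$$
Write $F_k=F(x_k)$, $f_k=\|F_k\|$, $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $\mathcal A=\{\bar\alpha\rho^m:m=0,1,\dots\}$.

For $k\ge1$ let $D_k=\operatorname{diag}(1/\lambda_k^i)$. If $s_{k-1}^i=0$, then $\lambda_k^i=1$. If $y_{k-1}^i/s_{k-1}^i>0$, then $\lambda_k^i$ is the projection of this quotient onto $[\ell,u]$. Otherwise $\lambda_k^i$ is the projection of $\theta\max\{|F_k^i|,|F_{k-1}^i|,\epsilon_0\}/|s_{k-1}^i|$ onto $[\ell,u]$. The conjugate parameter of [11] can be written as
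$$\beta_k=\bigl(f_k\delta_k-t\langle F_k,d_{k-1}\rangle\delta_k^2\bigr)_+,\qquad \delta_k=\frac{\langle F_k,y_{k-1}\rangle}{f_{k-1}^2f_k}. \tag{2}$$

**Algorithm 1 (DPPM).** Given $x_0\in\Omega$ and $\varepsilon\in(0,1)$, repeat for $k=0,1,\dots$

1. If $f_k\le\varepsilon$, stop.
2. Put $d_0=-F_0$. For $k\ge1$, put $d_k=-D_kF_k$ if the restart test
$$|\langle F_k,y_{k-1}\rangle|\,\|d_{k-1}\|\ge\mu f_k \tag{3}$$
holds, and $d_k=-D_kF_k+\beta_kd_{k-1}$ otherwise.
3. Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\mathcal A$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{4}$$
4. If $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$, stop. Otherwise put
$$x_{k+1}=P_\Omega[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

**Remark 2.1.** The pseudocode in the arXiv version of [11] has $F(x_k)$ in place of $F(z_k)$ in the update, and it overwrites $d_k$ at the start of the loop. We treat both as misprints, since the analysis there uses the hyperplane projection and the PRP direction. The condition $t>u/4$ comes from its descent lemma. We reject any trial point outside $\Omega$ at which $F$ vanishes, because $\xi_k$ would be undefined. The variable initial step used in the experiments of [11] is not considered here.

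Define
$$\varrho_k=\frac{\|d_k\|}{f_k},\qquad c_k=\frac{-\langle F_k,d_k\rangle}{f_k\|d_k\|}.$$
Put $q_k=0$ if $k=0$ or the method restarts, and $q_k=|\delta_k|\,\|d_{k-1}\|$ otherwise. By (3), $q_k\le\mu/f_{k-1}^2$. The next lemma strengthens the descent lemma of [3, 11].

**Lemma 2.2.** *We have $c_k\varrho_k\gtrsim1$ and $\varrho_k\lesssim1+c_kq_k^2$.*

**Proof.** Both claims are clear if the conjugate term is absent or zero. Otherwise put $a=-\delta_k\langle F_k,d_{k-1}\rangle/f_k$, so that $\beta_k=f_k\delta_k(1+ta)$. Since $t>u/4$,
$$c_k\varrho_k\ge 1/u+a+ta^2\gtrsim1+a^2.$$
Hence $\varrho_k\le1/\ell+q_k|1+ta|\lesssim1+q_k\sqrt{c_k\varrho_k}$. Young's inequality gives the second claim. ∎

## 3. Complexity analysis

**Assumption 3.1.** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.2.** Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

The Lipschitz condition is imposed on all of $\mathbb R^n$ because trial points may leave $\Omega$. Put $h_k=\xi_k\|F(z_k)\|$. The following estimates are standard.

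**Lemma 3.3.** *Under Assumptions 3.1 and 3.2 the line search terminates, and*
$$\sum_kh_k^2\le R^2,\qquad \|s_k\|\le h_k,\qquad h_k\ge\sigma\|x_k-z_k\|^2\gtrsim c_k^2f_k^2.$$

**Proof.** Monotonicity gives $\langle F(z_k),x_k-x^*\rangle\ge\xi_k\|F(z_k)\|^2$. As $P_\Omega$ is nonexpansive, it follows that
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2,\qquad \|s_k\|\le h_k.$$
In particular $f_k\le LR$.

A rejected trial step of length $l=\alpha\|d_k\|$ satisfies $c_kf_k-Ll\le\sigma l(f_k+Ll)$, so $l\gtrsim c_kf_k$. The first trial step has length $\bar\alpha\varrho_kf_k\gtrsim f_k$. Hence the search terminates with $\|x_k-z_k\|\gtrsim c_kf_k$. Finally, (4) says that $h_k\ge\sigma\|x_k-z_k\|^2$. ∎

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and suppose that Algorithm 1 completes $K$ iterations.*

*(a) Then $K\lesssim\varepsilon^{-16/3}$.*

*(b) If $\Omega=\mathbb R^n$, then $K\lesssim\varepsilon^{-5}$.*

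*(c) If the right side of (3) is replaced by $\mu f_kf_{k-1}$, or if the method restarts at every iteration, then $K\lesssim\varepsilon^{-4}$.*

**Proof.** For $k<K$ we have $f_k>\varepsilon$ and $q_k\le Q$, where $Q=2+\mu\varepsilon^{-2}$ in (a) and (b), and $Q=2+\mu\varepsilon^{-1}$ in (c).

Call $k<K$ *regular* if $c_kq_k^2\le1$, and *singular* otherwise. The index $0$ is regular. For regular $k$, Lemmas 2.2 and 3.3 give $\varrho_k\lesssim1$, $c_k\gtrsim1$ and $h_k\gtrsim\varepsilon^2$. So there are $O(\varepsilon^{-4})$ regular indices.

If $k$ is regular and $k+1$ is singular, then $1<q_{k+1}\le Lh_k\varrho_k/f_k$, and so $h_k\gtrsim\varepsilon$. The singular indices therefore form $O(\varepsilon^{-2})$ maximal runs.

Let $J$ be the set of $k$ such that $k$ and $k+1$ are both singular. We may assume that $K\ge\varepsilon^{-4}$ and $|J|\ge K/2$, since otherwise $K\lesssim\varepsilon^{-4}$. For $k\in J$,
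$$q_{k+1}=|\delta_{k+1}|f_k\varrho_k\lesssim|\delta_{k+1}|f_kc_kq_k^2\lesssim Q|\delta_{k+1}|h_k^{1/2}q_k .$$
The product of the ratios $q_{k+1}/q_k$ over one run is at least $1/Q$. Since $\varepsilon^{-2}\ln Q\lesssim|J|$, their geometric mean over $J$ is $\gtrsim1$. Apply the arithmetic–geometric mean inequality separately to $|\delta_{k+1}|$ and to $h_k^2$. This gives
$$K^{5/4}\lesssim Q\sum_{k=1}^{K-1}|\delta_k|. \tag{5}$$

We always have $|\delta_{k+1}|\le Lh_k/\varepsilon^2$, so the sum is $O(\varepsilon^{-2}K^{1/2})$. Thus $K\lesssim(Q\varepsilon^{-2})^{4/3}$, which proves (a) and (c).

Now let $\Omega=\mathbb R^n$. Then $s_k=-\xi_kF(z_k)$, so $\langle F(z_k),y_k\rangle\le0$. Also $\|x_{k+1}-z_k\|\le\|x_k-z_k\|$. Hence
$$\langle F_{k+1},y_k\rangle\le\|F_{k+1}-F(z_k)\|\,\|y_k\|\lesssim h_k^{3/2},$$
and $(\delta_{k+1})_+\lesssim\varepsilon^{-3}h_k^{3/2}$. On the other hand,
$$\delta_{k+1}\ge\frac{f_{k+1}-f_k}{f_k^2}\ge\frac1{f_k}-\frac1{f_{k+1}},$$
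so $\sum\delta_k\ge-1/\varepsilon$. By Hölder's inequality, $\sum|\delta_k|\lesssim\varepsilon^{-3}K^{1/4}$. Now (5) gives (b). ∎

## 4. A worst-case example

Replacing $F$ by $F(\varepsilon\,\cdot)/\varepsilon$ preserves monotonicity and the Lipschitz constant. We may therefore work with tolerance $1$, and with $\sigma\varepsilon$, $\mu\varepsilon^{-2}$, $\epsilon_0/\varepsilon$, $R/\varepsilon$ in place of $\sigma,\mu,\epsilon_0,R$.

We first fix a small constant $\eta>0$, depending only on the parameters. We then take $\varepsilon$ small in terms of $\eta$ and $R$. Implied constants do not depend on $\varepsilon$ or $R$, and they depend on $\eta$ only where a subscript says so.

Write points of $\mathbb R^8$ as $x=(\hat x;x^e,x^m,x^r)$ with $\hat x\in\mathbb C\times\mathbb C\times\mathbb R$. Let $Bv=\operatorname{Re}v+2i\operatorname{Im}v$, and put
$$\Omega=\{(v,0,b;0,b,r):v\in\mathbb C,\ b,r\in\mathbb R\},$$
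$$A(v,v',b;x^e,x^m,x^r)=(iv-Bv',Bv,0;0,0,0).$$
The linear map $A$ is skew-symmetric, and $F$ will be a monotone perturbation of it.

In the example the first block rotates. The second block makes $f_k$ oscillate, which keeps $\beta_k$ close to $1$ on the cycle constructed below. The direction stays very long and almost orthogonal to $F_k$. The coordinate $x^r$ holds the distance to the solution. The third block and $x^m$ lead the method from $d_0=-F_0$ onto the cycle.

### 4.1. The iterates

Put $H=\varepsilon^{1/3}(\ln\frac1\varepsilon)^{2/5}$, $\Gamma=(\ln\frac1\varepsilon)^{11/10}$ and $M=\lceil H^{-5}\rceil$. Then
$$\varepsilon=o(H^3),\qquad \Gamma^2H^{-6}=o(\varepsilon^{-2}),\qquad \ln(1/H)=o(\Gamma). \tag{6}$$
Define the $\pi$-periodic functions
$$\chi(\phi)=\sum_{j\in\mathbb Z}(-1)^{j+1}\bigl(\sqrt H-|\phi-\tfrac{j\pi}2|\bigr)_+^2,\qquad N=2+3\sin^2\phi+\chi,\qquad W=N^{-1/2}.$$
The function $N$ is monotone between consecutive multiples of $\pi/2$ and has corners at these points. The function
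$$w=|N'|=3|\sin2\phi|+2\bigl(\sqrt H-\operatorname{dist}(\phi,\tfrac\pi2\mathbb Z)\bigr)_+$$
extends continuously across the corners. It is $\pi/2$-periodic and $8$-Lipschitz, and $w\gtrsim\sqrt H+\operatorname{dist}(\phi,\frac\pi2\mathbb Z)$. We extend $|W'|=w/(2N^{3/2})$ in the same way.

Let $\zeta=\zeta_*(1+1/(\Gamma w))$. By the intermediate value theorem, choose $\zeta_*\le\pi/(2M)$ so that $M$ steps of $\phi\mapsto\phi+\zeta(\phi)$ lead from $0$ to $\pi/2$. All steps are $o(1)$, and those starting in $[\pi/8,3\pi/8]$ are at most $2\zeta_*$. Hence $\zeta_*\asymp H^5$. By (6), the mean $\bar\zeta$ of $\zeta$ is $(1+o(1))\zeta_*$.

Choose $\Lambda_*\asymp\Gamma^2H^{-11}$ with $H/\Lambda_*\in\mathcal A$, and define the periodic functions
$$\kappa=\frac1{t\Lambda_*|W'|^2\zeta^2},\qquad \psi(\phi)=-8\int_0^\phi(\zeta-\bar\zeta).$$
The definitions give
$$\begin{gathered}H^5\lesssim\zeta\le H^4,\qquad |\zeta'|\lesssim\zeta/w\lesssim H^4,\qquad |\psi|\lesssim H^5,\qquad|\psi'|\lesssim H^4,\\ \kappa\asymp H(1+\Gamma w)^{-2},\qquad|\kappa'|\lesssim H\Gamma .\end{gathered}\tag{7}$$
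On the support of $\chi$ we have $\kappa\asymp H$, $|\chi|\le H$ and $|\chi'|\le2\sqrt H$.

For $\phi\ge1/2$ put
$$\omega=\eta(1-\phi)_+,\qquad \xi=\zeta+\omega^5,\qquad T=H+\omega,\qquad\bar\tau=\kappa+\omega.$$
Let $\phi_0<\phi_1<\cdots$ be the orbit through $\pi/2$ of the increasing map $\phi\mapsto\phi+\xi(\phi)$, continued backwards to the first point $\phi_0\le1-\eta$. A subscript $k$ on a function of $\phi$ denotes its value at $\phi_k$. The number $\xi_k$ will be the multiplier in Step 4 of the algorithm.

Call $k$ *early* if $\phi_k<1$, and *late* otherwise. The late $\phi_k$ lie on a $\pi/2$-periodic grid that contains the corners of $N$. Consecutive values of $\xi_k$, $T_k$ and $\bar\tau_k$ are comparable, and
$$T_k^5\lesssim\xi_k\lesssim T_k^4,\qquad T_k^2\lesssim\bar\tau_k\lesssim T_k\lesssim\eta^2. \tag{8}$$
For early $k$ we have $\xi_k\asymp T_k^5$.

Put $v_k=e^{\psi_k-i\phi_k}$ and define $\gamma_k\in\mathbb C$ by $v_{k+1}=v_k-\xi_k(i+\gamma_k)v_k$. Then $\gamma_k=\gamma(\phi_k)$, where
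$$\gamma=\frac{1-e^{-\xi(i+a)}}{\xi}-i,\qquad a(\phi)=8\int_0^1\bigl(\zeta(\phi+s\xi(\phi))-\bar\zeta\bigr)\,ds.$$
Thus $\gamma-a-\xi/2$ is $\xi$ times an analytic function of $(a,\xi)$ that vanishes at the origin. Since $\zeta-\bar\zeta\ge-o(\zeta_*)$, we obtain
$$\gamma_k=8(\zeta_k-\bar\zeta)+\tfrac12\xi_k+O(\xi_kT_k^4),\qquad \tfrac13\xi_k\le\operatorname{Re}\gamma_k\le|\gamma_k|\lesssim\xi_k. \tag{9}$$
Moreover $|\gamma'|\lesssim\eta$. On $[1,\infty)$ the function $\gamma$ is $\pi/2$-periodic, with $|\gamma'|\lesssim H^4$ and $|\operatorname{Im}\gamma'|\lesssim H^8$.

Let $b_0=1/2$ and $b_{k+1}=(1-\xi_k/2)b_k$. Let $k_*$ be the first index with $b_{k_*}\le H^2$, and put $\tilde b_k=(b_k-b_{k_*})_+$. Then $\phi_{k_*}\asymp\ln(1/H)$ and $0\le b_k-\tilde b_k\le H^2$. For $j<k$,
$$\begin{aligned}b_j-b_k&\gtrsim b_j\min\{1,\phi_k-\phi_j\},\\ \tilde b_j-\tilde b_k&\gtrsim\min\{1,\phi_k-\phi_j\}&&\text{if $j$ is early},\\ \tilde b_j-\tilde b_{j+1}&=\xi_jb_j/2\ge H^2\xi_j/2&&\text{if }j<k_*.\end{aligned}\tag{10}$$

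Finally, put $S=R/(3\varepsilon)$, $g=10\bar\zeta/S$, $r_k=2S-g(\phi_k-\phi_0)$ and
$$x_k=(v_k,0,b_k;0,b_k,r_k)\in\Omega .$$
Then $\|x_0\|\le R/\varepsilon$. Let $K$ be the last index with $r_K\ge S$. Each quarter turn takes $M$ steps, so
$$K\gtrsim MS/g\asymp R^2\varepsilon^{-16/3}\ln^{-4}(1/\varepsilon). \tag{11}$$

### 4.2. The residuals and the directions

Put $\Lambda_k=\Lambda_*$ for late $k$. For early $k$ choose $\Lambda_k\asymp1/(\bar\tau_k\xi_k^2)$ with $T_k/\Lambda_k\in\mathcal A$. The relation $\Lambda_k\asymp1/(\bar\tau_k\xi_k^2)$ also holds at the first late index. We look for
$$F_k=\bigl((i+\kappa_k)v_k,\ \nu_kBv_k,\ \tilde b_k;\ -\tau_k,0,0\bigr),\qquad d_k=(\Lambda_k\vartheta_k;\ \Lambda_k,\ d_k^m,\ 0),$$
with unknowns $\nu_k,\tau_k>0$ and $\vartheta_k\in\mathbb R^5$.

The second block and the coordinate $x^e$ never move, so $D_k$ is the identity there. Its entries on the first and third blocks do not depend on the unknowns. Let $\hat D_k$ be its restriction to the three blocks. For $k\ge1$, the relation $d_k=-D_kF_k+\beta_kd_{k-1}$ holds provided that $d_k^m=\beta_kd_{k-1}^m$, $\Lambda_k>\tau_k$, and
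$$(\Lambda_k-\tau_k)\vartheta_{k-1}=\Lambda_k\vartheta_k+\hat D_k\hat F_k, \tag{12}$$
$$\frac{\Lambda_k-\tau_k}{\Lambda_{k-1}}=f_k\delta_k+t\Lambda_{k-1}\bigl(\tau_k-\langle\hat F_k,\vartheta_{k-1}\rangle\bigr)\delta_k^2. \tag{13}$$
Both sides of (13) then equal $\beta_k$. The numbers $d_k^m$ play no role before Section 4.4.

We use two identities. If $f_{k-1},f_k\asymp1$, then
$$\delta_k=\frac{f_k^2-f_{k-1}^2+\|y_{k-1}\|^2}{2f_{k-1}^2f_k}=\frac1{f_{k-1}}-\frac1{f_k}+O(\|y_{k-1}\|^2). \tag{14}$$
Also $\nu_k^2=1+(E_k+E_k')/|Bv_k|^2$, where
$$E_k=f_k^2-N_k-\tilde b_k^2,\qquad E_k'=\chi_k+(1-e^{2\psi_k})(2+3\sin^2\phi_k)-\kappa_k^2|v_k|^2-\tau_k^2 .$$

**Lemma 4.1.** *Equations (12) and (13), for $k\ge1$, have a solution with the following properties.*

*(i) For $k<k_*$, $\tau_k=\bar\tau_k$. For $k\ge k_*$, we have $f_k^2=N_k$, $\tau_{k+2M}=\tau_k$, $\vartheta_{k+2M}=-\vartheta_k$ and $|\tau_k-\bar\tau_k|\lesssim\sqrt{\kappa_k}\,\xi_k$.*

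*(ii) $\|\vartheta_k\|\lesssim T_k^6$ and $\|\vartheta_k-\vartheta_{k+1}\|\lesssim T_k^6\xi_k$.*

*(iii) $f_k^2=N_k+O(\eta)$ and $|E_k-E_{k+1}|\lesssim\tilde b_k-\tilde b_{k+1}$.*

*(iv) $\Lambda_{k-1}|\delta_k|\lesssim\Gamma^2H^{-6}$. If $k-1$ is early, then $-\delta_k\asymp\xi_k$.*

**Proof.** *The cycle.* Extend the periodic grid to all $k\in\mathbb Z$, with $\xi_k=\zeta_k$, $\tilde b_k=0$ and $\Lambda_k=\Lambda_*$. Let $\mathcal B$ be the box of $2M$-periodic sequences with $|\tau_k-\kappa_k|\le C_0\sqrt{\kappa_k}\,\xi_k$. For small $\varepsilon$ we have $C_0\sqrt{\kappa_k}\le1$, so the constants below do not depend on $C_0$.

Given $\tau\in\mathcal B$, define $\nu_k$ by $f_k^2=N_k$. Then $\|y_{k-1}\|\lesssim\xi_k$. The vector $\hat D_k\hat F_k$ changes sign when $k$ increases by $2M$. Since all factors $1-\tau_k/\Lambda_*$ lie in $(0,1)$, equation (12) has a unique solution with $\vartheta_{k+2M}=-\vartheta_k$. This solution is continuous in $\tau$, and $\|\vartheta_k\|\lesssim M/\Lambda_*\lesssim H^6$.

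The function $W$ is monotone on each grid interval. By (7) and (14),
$$|\delta_k|=|W'|_k\,\xi_k\bigl(1+O(\xi_k/w_k)\bigr).$$
Equation (13) says that $\tau$ is a fixed point of the continuous map
$$\mathcal T_k(\tau)=\langle\hat F_k,\vartheta_{k-1}\rangle+\frac{1-\tau_k/\Lambda_*-f_k\delta_k}{t\Lambda_*\delta_k^2}=\kappa_k+O\bigl(H^6+\kappa_k\xi_k/w_k\bigr).$$
The error is $O(\sqrt{\kappa_k}\,\xi_k)$, because $\sqrt H/\Gamma\lesssim\sqrt{\kappa_k}\lesssim w_k$. For a large constant $C_0$, the map therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which we use for $k\ge k_*$.

*The approach.* We go backwards from $k=k_*$, maintaining $\|\vartheta_k\|\le1$ and $|f_k^2-N_k|\le1/10$. The latter bound implies $\nu_k\asymp1$.

Put $\tau_{k-1}=\bar\tau_{k-1}$ and define $\vartheta_{k-1}$ by (12). Here, as on the cycle,
$$\|\vartheta_{k-1}-\vartheta_k\|\lesssim1/\Lambda_k\lesssim T_k^6\xi_k.$$
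For late $k$ the last bound holds with an extra factor $\Gamma^{-2}$. Since $\phi_{k_*}\lesssim\Gamma$ and $T_k$ is nonincreasing, summation gives (ii).

As a quadratic equation in $\delta_k$, (13) now has one root of each sign. If $k-1$ is early, both roots have modulus $\asymp\xi_k$, and we select the negative one. If $k-1$ is late, then $\tau_k-\langle\hat F_k,\vartheta_{k-1}\rangle=\kappa_k(1+O(H^3))$. The roots are then $\pm|W'|_k\xi_k(1+O(H^3))$, and we select the one with the sign of $W_{k-1}-W_k$. It equals $W_{k-1}-W_k+O(H^3\xi_k)$.

Let $\nu_{k-1}$ range over $[\nu_k-C_1\xi_k,\nu_k+C_1\xi_k]$. At the midpoint, $\|y_{k-1}\|\lesssim\xi_k$. By (14), for a large constant $C_1$ the quantity $\delta_k$ defined in (2) passes through the selected root. This fixes $\nu_{k-1}$ so that (13) holds. It also gives (iv), since $w_k\xi_k\lesssim H^5$ for late $k$.

By (14), the difference $1/f_k-W_k$ changes by $O(H^3\xi_k)$ in a late step and by $O(\xi_k)$ in an early step. The early steps have total length $O(\eta)$. Hence the difference stays $O(\eta)$, which closes the induction. By (10), its increments are $O(\tilde b_k-\tilde b_{k+1})$, so it is also $O(\tilde b_k)$.

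Finally, $E_k$ is a smooth function of this difference, of $\tilde b_k$ and of $W_k$, and it vanishes when the first two arguments vanish. Since $\tilde b_k\xi_k\lesssim\tilde b_k-\tilde b_{k+1}$, (iii) follows. ∎

### 4.3. The trial points

Put $\tilde\nu_k=(1+E_k/|Bv_k|^2)^{1/2}$, $z_k=x_k+(T_k/\Lambda_k)d_k$ and $z_k'=x_k+(T_k/(\rho\Lambda_k))d_k$. At $z_k$ and $z_k'$ we prescribe the values
$$G_k=(\hat G_k;-p_k,0,g),\qquad G_k'=(\hat G_k;T_k,0,g),\qquad \hat G_k=\bigl((i+\gamma_k)v_k,\ \tilde\nu_kBv_k,\ b_k\bigr).$$
Here $p_k$ is the small root of
$$p=(\xi_k/T_k)(\|\hat G_k\|^2+g^2+p^2)+\langle\hat G_k,\vartheta_k\rangle .$$
It is a smooth function of $(\xi_k/T_k,\vartheta_k,\hat G_k)$ that vanishes when the first two arguments vanish. Hence $|p_k|\lesssim\xi_k/T_k\lesssim T_k^3$. Also $\|G_k-F_k\|\lesssim T_k$, so $1<\|G_k\|^2<6$. By construction,
$$\langle G_k,x_k-z_k\rangle=\xi_k\|G_k\|^2,\qquad P_\Omega[x_k-\xi_kG_k]=x_{k+1},\qquad\langle G_k',d_k\rangle>0. \tag{15}$$

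Let $\mathcal P$ consist of the origin, with value $0$, and the points $x_k,z_k,z_k'$ for $k\le K$, with values $F_k,G_k,G_k'$. For $P\in\mathcal P$ let $C(P)$ be the prescribed value minus $AP$.

**Lemma 4.2.** *For distinct $P,P'\in\mathcal P$,*
$$I:=\langle C(P)-C(P'),P-P'\rangle\gtrsim\|C(P)-C(P')\|^2 .$$
*If $P\in\{x_0,x_1\}$, then also $I\gtrsim_\eta1$. Both claims remain true if $\vartheta_0$ is replaced by any vector of norm $O(T_0^6)$ and $p_0$ is recomputed.*

**Proof.** Since $A$ is skew-symmetric, $I$ can also be computed from the prescribed values. Put $U_k=(\tilde\nu_k-1)Bv_k$ and $V_k=(\nu_k-\tilde\nu_k)Bv_k$. For $P\in\{z_k,z_k'\}$ let $h=P^e\in\{T_k,T_k/\rho\}$. Then
$$C(x_k)=(\kappa_kv_k,U_k+V_k,\tilde b_k;-\tau_k,0,0),$$
$$C(P)=(\gamma_kv_k,U_k,b_k;C^e,0,g)-hA(\vartheta_k;0,0,0),$$
where $C^e=-p_k$ at $z_k$ and $C^e=T_k$ at $z_k'$.

For two points with indices $j$ and $k$, let $\Delta$ denote differences between them, and put $\Theta=|e^{i\phi_j}-e^{i\phi_k}|$. By (7), (10) and Lemma 4.1,
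$$\begin{gathered}|\Delta v|\asymp\Theta,\qquad \bigl|\Delta|v|^2\bigr|\lesssim H^4\Theta,\qquad|\Delta T|=|\Delta\omega|\lesssim\eta|\Delta\tilde b|,\\ |\Delta E|+|\Delta U|\lesssim|\Delta\tilde b|\le|\Delta b|,\qquad|U_k|\lesssim\tilde b_k,\qquad|V_k|\lesssim|E_k'|\lesssim\tau_k\asymp\bar\tau_k .\end{gathered}$$
The bound on $\Delta U$ follows by summing $|U_k-U_{k+1}|\lesssim|E_k-E_{k+1}|+\tilde b_k\xi_k$.

**Case (i): $x_j$ and $x_k$, with $j<k$.** Put $X^2=(\kappa_j+\kappa_k)\Theta^2+\Delta\tilde b\,\Delta b$. Then
$$I=\tfrac12(\kappa_j+\kappa_k)|\Delta v|^2+\tfrac12\Delta\kappa\,\Delta|v|^2+\Delta\tilde b\,\Delta b\gtrsim X^2,$$
because the middle term is $O(H^5\Gamma\Theta^2)$. By (7) and the sentence after it, the differences of $\kappa$, $\kappa v$, $\psi$ and $\chi$ are $O(X)$. So are those of $\omega$, $\tilde b$ and $U$.

The same holds for $\tau-\bar\tau$, which vanishes before $k_*$. To see this, let $k\ge k_*$ and distinguish three possibilities.

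- If $j$ is late and $\Theta>0$, the grid gives $\Theta\gtrsim\xi_j+\xi_k$, and Lemma 4.1(i) applies.
- If $j\ge k_*$ and $\Theta=0$, the difference is zero.
- Otherwise $j<k_*$ and $\phi_k-\phi_j\ge1$. Then (10) gives $X^2\gtrsim H^7\cdot H^2\gtrsim\kappa_k\xi_k^2$.

It follows that $|\Delta E'|\lesssim X$. Now $V_k$ is a smooth function of $(E_k',E_k,v_k)$ that vanishes with $E_k'$, so
$$|\Delta V|\lesssim X+(\kappa_k+\omega_k)(\Theta+|\Delta\tilde b|).$$
If $\omega_k>0$, then $j$ is early and $\Theta\lesssim|\Delta\tilde b|$. Thus $|\Delta V|\lesssim X$ in all cases, and $\|\Delta C\|\lesssim X$.

**Case (ii): $z_j$ and $z_k$, or $z_j'$ and $z_k'$, with $j<k$.** We have $\|\Delta\hat G\|\lesssim\Theta+|\Delta b|$ and
$$I=\langle\Delta(\gamma v),\Delta v\rangle+|\Delta b|^2+\Delta C^e\,\Delta h+\langle\Delta\hat G,\Delta(h\vartheta)\rangle . \tag{16}$$

Suppose first that $j$ is early. Each of $\gamma_kv_k$, $\vartheta_k$, $T_k$, $\xi_k/T_k$ and $p_k$ is $O(\eta)$ and changes by $O(\eta\xi_k)$ in one step. This remains true after the replacement of $\vartheta_0$, since $T_0^6\lesssim\eta\xi_0$. By (10), their differences are $O(\eta|\Delta b|)$, and $\Theta\lesssim|\Delta b|$. Hence $I=(1+O(\eta))|\Delta b|^2$ and $\|\Delta C\|\lesssim|\Delta b|$.

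Now let $j$ be late, so that $\Delta h=0$. If $j\ge k_*$, periodicity gives $\|\Delta\vartheta\|\lesssim H^6\Theta$. If $j<k_*$, then $\|\Delta\vartheta\|\lesssim H^6\min\{1,\phi_k-\phi_j\}\lesssim H^4|\Delta b|$. So the last term of (16) is $o(H^5\Theta^2+|\Delta b|^2)$. By (9) and the bounds after it,
$$\langle\Delta(\gamma v),\Delta v\rangle=\operatorname{Re}\tfrac{\gamma_j+\gamma_k}2\,|\Delta v|^2+\tfrac12\operatorname{Re}(\Delta\gamma)\,\Delta|v|^2+O(|\operatorname{Im}\Delta\gamma|\,\Theta)\gtrsim H^5\Theta^2,$$
since the last two terms are $O(H^8\Theta^2)$. Therefore $I\gtrsim H^5\Theta^2+|\Delta b|^2$. As $\zeta/H$ and its derivative are $O(H^3)$, both $|\Delta p|$ and $\|\Delta C\|$ are $O(H^3\Theta+|\Delta b|)$.

**Case (iii): $x_j$ and $z_k$ or $z_k'$, with $j,k$ arbitrary.** Here
$$I=\langle\kappa_jv_j-\gamma_kv_k,v_j-v_k\rangle+(\tilde b_j-b_k)(b_j-b_k)-g(r_j-r_k)+h(\tau_j+C^e)+O(T_k^7).$$
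We have $2\langle v_j,v_j-v_k\rangle\ge|v_j|^2-|v_k|^2$ and $g|r_j-r_k|\le10\bar\zeta$. For $z_k$ this gives
$$I\ge\tfrac12|\Delta b|^2+T_k\tau_j-O(T_k^4),\qquad\|\Delta C\|\lesssim\tau_j+|\Delta b|+T_k^2 .$$
By (8) and $|\Delta T|\lesssim|\Delta b|$, both $T_k^3$ and $\tau_j^2$ are $O(T_k\tau_j+|\Delta b|^2)$. Since $T_k$ is small,
$$I\gtrsim T_k\tau_j+|\Delta b|^2\gtrsim\|\Delta C\|^2.$$
For $z_k'$, the lower bound gains a term $T_k^2$ and the bound on $\|\Delta C\|$ gains a term $T_k$, so the conclusion is the same.

**Case (iv): $z_j$ and $z_k'$, with $j,k$ arbitrary.** Formula (16) still holds and gives
$$I=|\Delta b|^2+T_k(T_k/\rho-T_j)+O(T_j^3+T_k^3).$$
Since $\rho<1$ and $|\Delta T|\lesssim\eta|\Delta b|$, we obtain $I\gtrsim|\Delta b|^2+T_k^2\gtrsim\|\Delta C\|^2$.

**Case (v): $P'=0$.** For $P=x_k$ we have $I=\kappa_k|v_k|^2+\tilde b_kb_k$ and $\|C(P)\|\lesssim\kappa_k+\tilde b_k$.

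For $P=z_k$, (9) and (15) give
$$I=\operatorname{Re}\gamma_k\,|v_k|^2+b_k^2+gr_k-\xi_k\|G_k\|^2\ge8(\zeta_k-\bar\zeta)+b_k^2+10\bar\zeta-6\xi_k\gtrsim\xi_k+b_k^2 .$$
In the last step we used that $b_k\ge1/4$ whenever $\omega_k>0$. Also $\|C(P)\|^2\lesssim(\xi_k/T_k)^2+b_k^2\lesssim\xi_k+b_k^2$.

For $P=z_k'$ we have $I\ge b_k^2+T_k^2-O(T_k^7)$ and $\|C(P)\|\lesssim b_k+T_k$.

This proves the first claim. For $j\le1$, the numbers $\xi_j,T_j,\tau_j,\tilde b_j$ are $\gtrsim_\eta1$. The lower bounds in Cases (i), (iii) and (v) then give the second claim. ∎

### 4.4. The first two iterations

It remains to arrange that $d_0=-F_0$.

**Lemma 4.3.** *We can change $F_0,\tau_1,\Lambda_0,\Lambda_1,\vartheta_0$, recompute $p_0$, and choose the $d_k^m$ so that the following hold.*

*(i) $d_0=-F_0$, and $d_k=-D_kF_k+\beta_kd_{k-1}$ for $k\ge1$.*

*(ii) For all $k$, we have $T_k/\Lambda_k\in\mathcal A$, $\|d_k\|\lesssim_\eta\Lambda_k$ and $f_k>1$. The vectors $F_0,F_1,d_0,d_1$ are $O_\eta(1)$.*

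*(iii) Relations (15) hold, and $I\gtrsim_\eta\|C(P)-C(P')\|^2$ for all $P,P'\in\mathcal P$.*

**Proof.** After multiplication by $\Lambda_1$, equation (13) for $k=2$ involves $\Lambda_1$ and $F_1$ only through the product $\Lambda_1\delta_2$. Its present value is $-Z$, where $Z\asymp1/(\tau_2\xi_2)$. Equation (12) for $k=2$ involves neither $\Lambda_1$ nor $\tau_1$.

Keep $\hat F_1$ fixed, increase $\tau_1$, and put $\Lambda_1=-Z/\delta_2$. As $\tau_1\to\infty$,
$$\delta_2\sim-\frac{\tau_2}{f_2\tau_1},\qquad\frac{\Lambda_1}{\tau_1}\to\frac{Zf_2}{\tau_2}>3 .$$
By continuity, there are arbitrarily large $\tau_1$ with $T_1/\Lambda_1\in\mathcal A$ and $2\tau_1\le\Lambda_1\lesssim_\eta\tau_1$.

Put $\Lambda_0=T_0/\bar\alpha$ and $F_0=-d_0=(-\Lambda_0\vartheta_0;-\Lambda_0,m_0,0)$, with $m_0\ge2$ to be chosen. The three coordinates of $\hat F_1$ in the first and third blocks are close to $\sin1$, $\cos1$ and $1/2$. As $\Lambda_0\lesssim\eta^2$, the corresponding coordinates of $y_0$ are positive whenever $\|\vartheta_0\|\le1$. So $\hat D_1$ is continuous in $\vartheta_0$ on the unit ball, and it does not depend on $m_0$. For large $\tau_1$, Brouwer's theorem gives a solution of
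$$\vartheta_0=\frac{\Lambda_1\vartheta_1+\hat D_1\hat F_1}{\Lambda_1-\tau_1},$$
which is (12) for $k=1$. It satisfies $\|\vartheta_0\|\le2\|\vartheta_1\|+O(1/\tau_1)\lesssim T_0^6$.

Let $m_*\ge2$ be a constant, depending on $\eta$ but not on $\tau_1$, to be specified below. Consider (13) for $k=1$. Its left side is positive and $O_\eta(\tau_1)$. At $m_0=m_*$ its right side is at least $f_1\delta_1\gtrsim\tau_1^2/m_*^2$, and the right side tends to $0$ as $m_0\to\infty$. So for large $\tau_1$, some $m_0\ge m_*$ solves the equation.

The numbers $T_0,T_1,\tau_2,Z$ lie between positive bounds independent of $\varepsilon$. We can therefore take $\tau_1,\Lambda_1,m_0=O_\eta(1)$. Put $d_k^m=\beta_kd_{k-1}^m$. Since $\beta_k=(\Lambda_k-\tau_k)/\Lambda_{k-1}$, we have $-m_0/\Lambda_0\le d_k^m/\Lambda_k\le0$. This proves (i) and (ii), and (15) is unaffected.

Lemma 4.2 applies with the old values at $x_0$ and $x_1$. For a pair $(x_1,P')$, the new value at $x_1$ adds $(\tau_1-\bar\tau_1)(P')^e\ge0$ to $I$. For a pair $(x_0,P')$, the new value at $x_0$ adds at least
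$$m_0\bigl(x_0^m-(P')^m\bigr)-O(1)\ge m_0\min\{b_0-b_1,\bar\alpha m_0\}-O(1).$$
We choose $m_*$ so that this is nonnegative for all $m_0\ge m_*$. Thus $I\gtrsim_\eta1$ for all pairs containing $x_0$ or $x_1$. Since $\|C(P)\|\lesssim_\eta1$ on $\mathcal P$, (iii) follows. ∎

### 4.5. The lower bound

**Theorem 4.4.** *For every choice of the parameters in Section 2 there are $L_0,c>0$ with the following property. For every $R>0$ and all sufficiently small $\varepsilon$, there exist a monotone, $L_0$-Lipschitz, $C^\infty$ map $F:\mathbb R^8\to\mathbb R^8$ with $F(0)=0$, a subspace $\Omega$, and $x_0\in\Omega$ with $\|x_0\|\le R$, for which Algorithm 1 completes at least*
$$cR^2\varepsilon^{-16/3}\ln^{-4}(1/\varepsilon)$$
*iterations without restarting.*

**Proof.** Extend $C$ by constants to small disjoint balls around the points of the finite set $\mathcal P$. By Lemma 4.3, if the balls are small enough, then on their union
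$$\langle C(x)-C(x'),x-x'\rangle\ge c'\|C(x)-C(x')\|^2,$$
with $c'>0$ independent of $\varepsilon$ and $R$. This inequality says that $x\mapsto x-2c'C(x)$ is nonexpansive.

By Kirszbraun's theorem [9], a nonexpansive map from a subset of $\mathbb R^8$ to $\mathbb R^8$ has a nonexpansive extension to the whole space. Hence $C$ has an extension that is monotone and $(1/c')$-Lipschitz. Convolution with a mollifier of small support preserves these two properties and the values on $\mathcal P$. Let $F$ be $A$ plus the mollified map, and put $L_0=\|A\|+1/c'$.

We check by induction that the rescaled algorithm generates $x_0,\dots,x_K$. It does not stop, because $f_k>1$ and $\|G_k\|>1$.

By Lemmas 4.1(iv) and 4.3(ii), the left side of (3) is $O_\eta(\Gamma^2H^{-6})$. By (6) this is less than $\mu\varepsilon^{-2}f_k$. So there is no restart, and the direction is $d_k$.

By (15) and monotonicity, $\langle F(x_k+\alpha d_k),d_k\rangle>0$ for every $\alpha\ge T_k/(\rho\Lambda_k)$. All these steps are rejected. The step $T_k/\Lambda_k\in\mathcal A$ is accepted, because
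$$\langle G_k,x_k-z_k\rangle\gtrsim\xi_k\gtrsim H^3T_k^2,\qquad\sigma\varepsilon\|G_k\|\,\|x_k-z_k\|^2\lesssim_\eta\varepsilon T_k^2,$$
and $\varepsilon=o(H^3)$. By (15), the next iterate is $x_{k+1}$. Undoing the scaling and using (11) completes the proof. ∎

## 5. Conclusions and future research

For $L\ge L_0$, the worst-case complexity exponent of DPPM with a fixed initial trial step is exactly $16/3$. The lower bound already holds for smooth maps in dimension eight with linear constraints. The restart test (3) therefore ensures convergence, but it allows the PRP term to slow the method down by a power of $\varepsilon$. Multiplying its threshold by $\|F(x_{k-1})\|$ needs no extra evaluation of $F$ and gives the bound $O(\varepsilon^{-4})$.

We have not determined the correct power of the logarithm, or the complexity for $L<L_0$. It also remains open whether the unconstrained bound $O(\varepsilon^{-5})$ is sharp.
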